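\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pU}{\hat p^{\pi_U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Admissible Minimax Prediction from Green Function Priors\\ in Symmetric Location Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a future observation from a past one in a $d$-dimensional location model under Kullback--Leibler loss. For normal errors, every superharmonic prior gives a minimax Bayes predictive density, and Stein's harmonic prior gives one that is also admissible. We extend both statements to symmetric error densities of arbitrary shape. Under a logarithmic moment condition, a single smoothing kernel turns every superharmonic measure of the error random walk into a minimax prior, with an explicit lower bound on the reduction in risk. The smoothed Green function is also admissible, under conditions that for $d\ge3$ amount to a moment of some positive order. For Student $t$ and stable errors of index $\alpha<\min(2,d)$ we give admissible minimax priors in closed form, and show that no proper prior is minimax. For Cauchy errors the Green function itself works, and its improvement in logarithmic score persists under misspecification of the model. In general, neither symmetry nor smoothing can be dropped.
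\end{abstract}

\noindent\textbf{Keywords:} Predictive density estimation, Kullback--Leibler risk, Minimaxity, Admissibility, Superharmonic priors, Green function, Heavy tails.

\section{Introduction}

Shrinkage prediction is well understood in the normal location model. When $d\ge3$, the Bayes predictive density under the harmonic prior $\|\theta\|^{2-d}$ dominates the one under the uniform prior in Kullback--Leibler (KL) risk \citep{Komaki01}. Every superharmonic prior is minimax \citep{GLX06}, and the harmonic prior is admissible \citep{BGX08}. Here and below, a prior is called minimax or admissible if its Bayes predictive density is. These results tell the statistician what to use in place of the uniform prior, namely the Green function of Brownian motion.

\citet{TM23,TM26} propose an analogous theory for infinitely divisible errors. They read the uniform-prior predictive density as the transition kernel of a L\'evy process with generator $\mathcal A$, relate inadmissibility to transience, and suggest $\mathcal A$-harmonic priors as the counterpart of Stein's prior. They leave open whether such a prior improves on the uniform one \citep[Sections 2.2--2.3]{TM23}. Dirichlet forms control the risk averaged over a prior, whereas domination is an inequality at every parameter value. The normal proof does not transfer either. It uses a sufficient statistic for the past and future observations together, and the heat equation to interpolate between the two experiments. A general location model has neither.

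This paper answers the question for symmetric errors, whether or not they are infinitely divisible. Let $f$ be the error density. Our first result provides a probability density $\psi$, depending only on $f$, such that $\psi*h$ is a minimax prior for \emph{every} measure $h$ with $f*h\le h$. No variance, smoothness, unimodality, spherical symmetry or regularity of the tails is required. Our second result shows that the prior is also admissible when $h$ is the Green measure $\sum_{j\ge0}f^{*j}$. In particular, for $d\ge3$ and every bounded symmetric density with a moment of some positive order, the smoothed Green function gives an admissible predictive density that improves on the uniform prior at every parameter value.

The proof starts from a reflection. Given two observations, the uniform-prior posterior is symmetric about their midpoint. Consequently, the gain in risk is bounded below by the superharmonic excess of the prior minus a remainder built from mixed second differences. This remainder is sublinear in the prior. Along the convolution powers of $f$ it is summable, because the growth of entropy bounds the Dirichlet energy. A convolution series then gives a kernel $\psi$ that absorbs the remainder at every point.

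For heavy-tailed models the results become explicit. If the errors have tails of stable type with index $\alpha<\min(2,d)$, the prior $(a^2+\|\theta\|^2)^{-(d-\alpha)/2}$ is admissible and minimax for large $a$. For Cauchy errors this holds for every $a\ge0$, and it follows from a pointwise inequality between the two predictive densities. The improvement in that case does not depend on the model being correct.

\textit{Related work.} Finite-sample improvements by Bayes predictive densities are known in several models with special structure. These include Poisson models \citep{Komaki04}, normal models with unknown variance \citep{Kato09,BM14}, and jointly spherical models with unknown scale \citep{FMS19}. For general regular models, \citet{Komaki06} showed that superharmonic priors and Green functions improve the risk asymptotically. The closest work is \citet{LK26}, who prove that the potential of a random walk is a minimax prior in Gamma and shifted exponential models with $d\ge3$. Their argument uses an exact decomposition of the observation as an independent translate of a sufficient statistic, and their walk has finite variance. The connection between admissibility and recurrence goes back to \citet{Brown71} and \citet{Eaton92}. We also borrow three devices from other subjects. Bounding Hellinger distances by entropy increments comes from the theory of random walks \citep{KV83,BDKY15}. The series defining $\psi$ is an iteration of the kind used by \citet{RdF84} to construct weights. Cutoffs that are functions of the Green function appear in the theory of optimal Hardy inequalities \citep{KPP18}.

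\section{Main Results}

Section~\ref{sec:setup} sets up the decision problem. Sections~\ref{sec:dom} and~\ref{sec:adm} state the general theorems on domination and admissibility. Section~\ref{sec:heavy} gives closed-form priors for heavy-tailed errors, and Section~\ref{sec:gauss} describes where the analogy with the normal model ends. All proofs are in the Appendix.

\subsection{Risk difference and superharmonic measures}\label{sec:setup}

Let $X=\theta+\eps_1$ and $Y=\theta+\eps_2$, where $\theta\in\R^d$ is unknown and $\eps_1,\eps_2$ are independent copies of an error $\eps$ with known density $f$ and characteristic function $\varphi$. As in \citet{TM26}, there is one past and one future observation with the same law; we do not treat other sample sizes. The risk of a predictive density $\hat p$ is
\[
R_{\KL}(\theta,\hat p)=\E_\theta\log\frac{f(Y-\theta)}{\hat p(Y|X)} .
\]
A prior $\pi$ with finite marginal $M^\pi=f*\pi$ has the Bayes predictive density
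\[
\hat p^\pi(y|x)=\frac1{M^\pi(x)}\int f(y-\theta)f(x-\theta)\,\pi(d\theta).
\]
The uniform prior $\pi_U\equiv1$ gives the benchmark $\pU(y|x)=k(x-y)$, where $k$ is the density of $D=\eps_1-\eps_2$. Its risk is a constant $R_0$. Unless stated otherwise, we assume
\begin{equation}\tag{A}\label{A}
f(z)=f(-z),\qquad \E\log^6(1+\|\eps\|)<\infty,\qquad R_0<\infty .
\end{equation}
For bounded $f$, the third condition follows from the second. The benchmark is minimax (see \citealp{LB04}, and Appendix~\ref{app:bounds} for a proof under \eqref{A}). Hence $\pi$ is minimax exactly when the gain
\[
\Delta^\pi(\theta)=R_0-R_{\KL}(\theta,\hat p^\pi)
\]
is nonnegative for all $\theta$.

A nonzero positive measure $h$ is \emph{superharmonic} if $f*h\le h$. If the random walk with step density $f$ is transient, the basic example is its Green measure
\[
G=\sum_{j\ge0}f^{*j},
\]
where $f^{*0}$ is the unit mass at the origin. The potentials $G*\lambda$ of positive measures $\lambda$ are further examples. Suppose that $f$ is infinitely divisible, with convolution semigroup $(\mu_t)$ and $\mu_1=f$. The process of \citet{TM26} then has semigroup $(\mu_{2t})$, so every measure that is excessive for it is superharmonic in our sense. Its Green measure is
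\begin{equation}\label{eq:GA}
G_{\mathcal A}=\int_0^\infty\mu_{2t}\,dt=G*\frac12\int_0^1\mu_t\,dt .
\end{equation}

\subsection{Domination by superharmonic priors}\label{sec:dom}

\begin{theorem}\label{thm:dom}
Under \eqref{A} there is a probability density $\psi$, depending only on $f$, with the following property. If $h$ is superharmonic and $\pi=\psi*h$ is finite, then
\begin{equation}\label{eq:main}
\Delta^\pi(\theta)\ \ge\ \frac16\left\{1-\frac{M^\pi(\theta)}{\pi(\theta)}\right\}\ \ge\ 0
\qquad\text{for all }\theta\in\R^d .
\end{equation}
Thus $\hat p^\pi$ is minimax. Unless $\pi$ is constant, $\Delta^\pi(\theta)>0$ for every $\theta$.
\end{theorem}

The kernel $\psi$ is given by the convergent series \eqref{eq:psi}. It is a wide Cauchy density with a correction that can be made arbitrarily small in $L^1$. Since the same kernel serves for all $h$, the theorem provides a convex, translation invariant cone of minimax priors. For instance, $h=G*\lambda$ with $\lambda$ supported on finitely many points gives a minimax predictive density that shrinks towards several targets.

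\subsection{Admissibility of the Green function prior}\label{sec:adm}

\begin{theorem}\label{thm:adm}
In addition to \eqref{A}, suppose that for some $\delta\in(0,1]$
\begin{equation}\tag{B}\label{B}
\E\|\eps\|^\delta<\infty,\qquad \int_{\|\xi\|\le1}\{1-\varphi(\xi)\}^{-1-\delta}\,d\xi<\infty .
\end{equation}
Let $\lambda$ be a nonzero finite measure and $\pi=\psi*G*\lambda$. Then $\hat p^\pi$ is admissible and minimax, and its risk is strictly below $R_0$ at every $\theta$.
\end{theorem}

By \eqref{eq:GA}, this covers the smoothed Green function $\psi*G_{\mathcal A}$ of an infinitely divisible model. With $\delta=0$, the integral condition in \eqref{B} would be the Chung--Fuchs criterion for transience. It holds automatically when $d\ge3$ and $\delta<1/2$, since $1-\varphi(\xi)\ge c\|\xi\|^2$ near the origin for every symmetric density. The theorem therefore applies in these dimensions to Laplace, logistic and Student $t$ errors, to uniform errors on a symmetric body, and to multimodal or lacunary densities. In lower dimensions it applies, for example, to two independent Cauchy coordinates, and to symmetric stable errors on the line with index below one.

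\subsection{Application to heavy-tailed distributions}\label{sec:heavy}

For regular tails, the series defining $\psi$ can be avoided. Given $0<\alpha<\min(2,d)$, put
\[
\pi_a(\theta)=(a^2+\|\theta\|^2)^{-(d-\alpha)/2},\qquad a\ge0 .
\]
Up to a constant, $\pi_0$ is the Green function of the isotropic $\alpha$-stable process.

\begin{theorem}\label{thm:stable}
Assume \eqref{A}, and suppose that $\|z\|^{d+\alpha}f(z)$ has a finite positive limit as $\|z\|\to\infty$, where $0<\alpha<\min(2,d)$. For all sufficiently large $a$, the predictive density $\hat p^{\pi_a}$ is admissible and minimax, and its risk is strictly below $R_0$ at every $\theta$.
\end{theorem}

This includes the isotropic $\alpha$-stable law and the multivariate Student $t$ law with $\alpha$ degrees of freedom. For the Cauchy law, which belongs to both families, much more is true.

\begin{theorem}\label{thm:cauchy}
Let $d\ge2$ and $f(z)\propto(1+\|z\|^2)^{-(d+1)/2}$. Let $\pi=\pi_a$ with $\alpha=1$ and any $a\ge0$. Then
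\begin{equation}\label{eq:pointwise}
\hat p^\pi(y|x)\ >\ \pU(y|x)\sqrt{\frac{M^\pi(y)}{M^\pi(x)}}\qquad\text{for all }x,y\in\R^d,
\end{equation}
where $M^\pi(x)=\{(a+1)^2+\|x\|^2\}^{-(d-1)/2}$. Consequently,
\[
\E\log\frac{\hat p^\pi(Y|X)}{\pU(Y|X)}>0
\]
for every pair of identically distributed random vectors $X,Y$ with $\E\log(1+\|X\|)<\infty$, whatever their law and dependence. In the Cauchy model, $\hat p^\pi$ is admissible and minimax and dominates $\pU$.
\end{theorem}

Thus $\|\theta\|^{1-d}$ has the same decision-theoretic role for Cauchy errors that $\|\theta\|^{2-d}$ has for normal errors.

\subsection{Comparison with the Gaussian case}\label{sec:gauss}

In the normal model no smoothing is needed, and proper minimax priors exist when $d\ge5$ \citep{Liang02,GLX06}. Neither fact extends to all infinitely divisible models. Nor can symmetry be removed from Theorem~\ref{thm:dom} by passing to the symmetrized process.

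In parts (i) and (ii) below, $d=3$ and $G_{\mathcal A}$ is the Green measure of the L\'evy process whose law at time one is $k$. We write $h_0$ for its convolution with the standard normal density. For every $\tau>0$, the function $1+\tau h_0$ is bounded and excessive for this process.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] Let $\eps$ have independent coordinates, the first with density $e^{-|z|}/2$ and the other two $N(0,2)$. Then $1+\tau h_0$ is not minimax for small $\tau>0$.
\item[(ii)] Let $\eps$ have independent coordinates, the first standard exponential and the other two $N(0,1)$. For every probability measure $\psi$, the prior $\psi*(1+\tau h_0)$ is not minimax for small $\tau>0$.
\item[(iii)] Let $d$ be arbitrary and $f(z)\asymp(1+\|z\|)^{-d-\alpha}$ with $0<\alpha<\min(2,d)$. Then no proper prior is minimax.
\end{enumerate}
\end{proposition}

\begin{remark}
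Our proofs do not use the entropy--energy identity of \citet{TM26}, which does not hold as an exact equality. For $d=1$, standard normal errors and $\pi=N(0,v)$, the integrated regret is $\frac12\log\{(2v+2)/(2v+1)\}$, while the energy of $\sqrt{M^\pi}$ is $1/(4v+4)$. The two agree to first order as $v\to\infty$.
\end{remark}

\newpage
\appendix
\centerline{\textbf{\Large Appendix}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Two bounds on risk differences}\label{app:bounds}

The letters $c,C$ denote positive constants that may change between occurrences. For $a\ge1$, call a finite function $g>0$ \emph{$a$-flat} if
\[
g(x+z)\le(1+\|z\|/a)^{d+1}g(x)\qquad\text{for all }x,z .
\]
Flatness is preserved by sums and by convolution with positive measures, provided the result is finite. Let $q_a(x)\propto(a^2+\|x\|^2)^{-(d+1)/2}$ be the Cauchy density of scale $a$. It is $a$-flat, and it satisfies $q_a*q_b=q_{a+b}$ and $q_a\le4^dq_{4a}$.

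\subsection{An integrated upper bound}

Put $\mathsf d(s,t)=s\log(s/t)-s+t\ge0$. The following lemma does not require symmetry.

\begin{lemma}\label{lem:regret}
Let $\rho>0$ be a prior density with $M^\rho<\infty$ a.e., and let $v>0$ be such that $\pi=v\rho$ is integrable. Suppose that
\[
\mathcal D_\rho(v)=\iint\rho(\theta)f(x-\theta)\,\mathsf d\{v(\theta),v(x)\}\,d\theta\,dx<\infty .
\]
Then every predictive density $\hat p$ satisfies
\[
\int\E_\theta\log\frac{\hat p(Y|X)}{\hat p^\rho(Y|X)}\,\pi(\theta)\,d\theta\le\mathcal D_\rho(v).
\]
\end{lemma}

\begin{proof}
The left side is largest at $\hat p=\hat p^\pi$, where it equals $\int\KL\{\hat p^\pi(\cdot|x)\|\hat p^\rho(\cdot|x)\}M^\pi(x)\,dx$. By data processing, the divergence between the predictive densities is at most that between the posteriors. The latter, multiplied by $M^\pi(x)$, equals $\int\rho(\theta)f(x-\theta)\mathsf d\{v(\theta),t\}\,d\theta$ at $t=M^\pi(x)/M^\rho(x)$. This value of $t$ minimizes the integral, so we may replace it by $v(x)$.
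\end{proof}

For $\rho=1$ and $v=q_R$ we get
\begin{equation}\label{eq:qR}
\mathcal D_1(q_R)=\E\,\KL\{q_R\|q_R(\cdot+\eps)\}\le(d+1)\E\log(1+\|\eps\|/R)\longrightarrow0\qquad(R\to\infty).
\end{equation}
No predictive density can therefore improve on $R_0$ by a positive constant, so $\pU$ is minimax.

\subsection{A pointwise lower bound}

Let $(\eps_1',\eps_2')$ be a conditionally independent copy of $(\eps_1,\eps_2)$ given $D$. Unconditionally, $\eps_1'$ and $\eps_2'$ are independent with density $f$. Set $Z=\eps_1-\eps_1'=\eps_2-\eps_2'$ and $\eta=\theta+Z$. Given $(X,Y)$, the point $\eta$ is a draw from the uniform-prior posterior based on both observations. For a prior density $g$ it follows that
\begin{equation}\label{eq:ratio}
\frac{\hat p^g(y|x)}{\pU(y|x)}=\frac{\bar g(x,y)}{M^g(x)},\qquad
\bar g(x,y)=\int\frac{f(x-w)f(y-w)}{k(x-y)}g(w)\,dw=\E\{g(\eta)\mid X=x,Y=y\}.
\end{equation}
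By symmetry of $f$, the map $(\eps_1',\eps_2')\mapsto(-\eps_2',-\eps_1')$ preserves both the law of the pair and its difference. Hence $\eta^*=X+Y-\eta$ has the same conditional law as $\eta$. The points
\[
\eta,\qquad X=\eta+\eps_1',\qquad Y=\eta+\eps_2',\qquad \eta^*=\eta+\eps_1'+\eps_2'
\]
form a parallelogram. Write $\nabla_zg=g(\cdot+z)-g$, and define the random quantities
\[
\square g(\theta)=\nabla_{\eps_1'}\nabla_{\eps_2'}g(\theta+Z),\qquad
A=\frac{g(X)+g(Y)}2,\qquad B=\frac{\square g(\theta)}2 .
\]
Then $A+B=\{g(\eta)+g(\eta^*)\}/2$, and so $\bar g(X,Y)=\E(A+B\mid X,Y)$.

\begin{lemma}\label{lem:reflect}
If $g$ is $a$-flat and $M^g$ is finite, then
\begin{equation}\label{eq:three}
\Delta^g(\theta)\ge\E\log\frac{g(X)}{M^g(X)}+\Gamma+\E\log\Big(1+\frac BA\Big),
\qquad \Gamma=\E\log\frac{g(X)+g(Y)}{2\sqrt{g(X)g(Y)}}\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:crude}
\log(1+B/A)\ge-(d+1)\min_{i=1,2}\log(1+\|\eps_i'\|/a).
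\end{equation}
\end{lemma}

\begin{proof}
All the logarithms are integrable by flatness. Jensen's inequality gives $\E\log\bar g(X,Y)\ge\E\log(A+B)$, and $\E\log A=\Gamma+\E\log g(X)$. This proves \eqref{eq:three}. For \eqref{eq:crude}, apply flatness to $\eta=X-\eps_1'$ and $\eta^*=Y+\eps_1'$, and then to $\eta=Y-\eps_2'$ and $\eta^*=X+\eps_2'$.
\end{proof}

\section{Proof of Theorem \ref{thm:dom}}

The proof has three steps. We bound the last two terms of \eqref{eq:three} from below by means of a sublinear functional of the prior. We then show that this functional is summable along the random walk, and use the sum to construct $\psi$. Constants in this section depend only on $f$.

\subsection{A sublinear remainder}

Let $\Phi(s)=s^2/(1+|s|)$ and $W=1+\log(1+\|\eps_1'\|)$. For a finite positive function $g$, define
\[
\cR g(\theta)=\big|\E\,\square g(\theta)\big|+\E\left[W\,g(\theta)\,\Phi\left\{\frac{\square g(\theta)}{g(\theta)}\right\}\right].
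\]
If the second term is finite, then $\square g(\theta)$ is integrable, because $|s|\le1+2\Phi(s)$. Otherwise we set $\cR g(\theta)=\infty$.

The operator $\square$ is linear and commutes with translations. The function $(s,t)\mapsto t\Phi(s/t)$ is convex and homogeneous of degree one, since $\Phi$ is convex. Jensen's inequality and Fubini's theorem therefore give
\begin{equation}\label{eq:sublinear}
\cR\Big(\sum_jg_j\Big)\le\sum_j\cR g_j,\qquad \cR(g*\lambda)\le(\cR g)*\lambda,\qquad \cR1=0,
\end{equation}
for nonzero positive measures $\lambda$, whenever the sum and the convolution on the left are finite.

\begin{lemma}\label{lem:key}
There are constants $a_0\ge1$ and $C_1$ such that the following holds. If $a\ge a_0$ and both $g$ and $g-M^g$ are $a$-flat, then
\[
g(\theta)\Delta^g(\theta)\ge\tfrac13(g-M^g)(\theta)-C_1\cR g(\theta)\qquad\text{for all }\theta .
\]
\end{lemma}

\begin{proof}
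Let $\tau\le1/4$ be a small constant, fixed below. Choose $r$ with $\Prob(\|\eps\|>r)\le\tau$, and then $a_0$ with $(1+r/a_0)^{d+1}\le5/4$. On $\{\|\eps_1\|\le r\}$, the values of an $a$-flat function at $X$ and at $\theta$ differ by a factor of at most $5/4$. Hence
\begin{equation}\label{eq:first}
\E\log\frac{g(X)}{M^g(X)}\ge\E\frac{(g-M^g)(X)}{g(X)}\ge\frac34\cdot\frac{16}{25}\cdot\frac{(g-M^g)(\theta)}{g(\theta)} .
\end{equation}

Put $U=g(X)$ and $V=g(Y)$. The assertion is homogeneous in $g$, so we may assume that $1$ is a median of $U$. Then $4/5\le g(\theta)\le5/4$, and $U>1/2$ on $\{\|\eps_1\|\le r\}$. Let $\chi(u)=\min\{(u-1)^2,1\}$. Given $U$, the variable $V$ lies on the other side of $1$, or at $1$, with probability at least $1/2$. Thus, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:Gamma}
\Gamma=\E\log\cosh\big\{\tfrac12\log(U/V)\big\}\ge\tfrac12\E\log\cosh\big(\tfrac12\log U\big)\ge c_0\,\E\chi(U).
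\end{equation}

We claim that
\begin{equation}\label{eq:cases}
\log(1+B/A)\ge B-\frac{c_0}4\{\chi(U)+\chi(V)\}-CW\Phi(B)-(d+2)W\mathbf 1\{A<1/4\}.
\end{equation}
By \eqref{eq:crude}, the left side is at least $-(d+1)W$. This proves \eqref{eq:cases} when $|B|>1/8$, since then $\Phi(B)\ge|B|/9\ge1/72$. It also proves it when $|B|\le1/8$ and $A<1/4$. In the remaining case $|B/A|\le1/2$, so
\[
\log(1+B/A)\ge B/A-(B/A)^2\ge B-4|B|\sqrt{\chi(A)}-16B^2 .
\]
Here $\chi(A)\le\chi(U)+\chi(V)$ and $B^2\le2\Phi(B)$, so \eqref{eq:cases} follows from the arithmetic--geometric mean inequality.

Let $p=\Prob(U<1/2)$, so that $p\le\min\{\tau,4\E\chi(U)\}$. The event $\{A<1/4\}$ forces both $U<1/2$ and $V<1/2$, and so has probability at most $p^2$. By H\"older's inequality,
\[
\E[W\mathbf 1\{A<1/4\}]\le\|W\|_3\,p^{4/3}\le4\tau^{1/3}\|W\|_3\,\E\chi(U).
\]
Fix $\tau$ so that $4(d+2)\tau^{1/3}\|W\|_3\le c_0/2$. We may assume $\cR g(\theta)<\infty$. Taking expectations in \eqref{eq:cases} and adding \eqref{eq:Gamma}, we obtain
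\[
\Gamma+\E\log(1+B/A)\ge\E B-C\,\E\{W\Phi(B)\}\ge-C_1\cR g(\theta)/g(\theta).
\]
Together with \eqref{eq:three} and \eqref{eq:first}, this proves the lemma.
\end{proof}

\subsection{Energy and entropy along the random walk}

For a bounded positive probability density $u$, put
\[
H_u(z)=\big\|\sqrt{u(\cdot+z)}-\sqrt u\big\|_2,\qquad I(u)=\E H_u(\eps)^2 .
\]
Thus $I(u)$ is twice the Dirichlet energy of $\sqrt u$ for the random walk. The function $H_u$ is even, subadditive and bounded by $\sqrt2$, and $\|\nabla_zu\|_1\le2H_u(z)$. By data processing, $H_u$ does not increase when $u$ is convolved with a probability measure.

\begin{lemma}\label{lem:energy}
$\|\cR(u*u*u)\|_1\le C\,I(u)^{5/4}$.
\end{lemma}

\begin{proof}
Write $g=u*u*u$ and $I=I(u)$. Let $H_1,H_2,H_3$ be the values of $H_u$ at $\eps_1',\eps_2',Z$, and put $\Xi=H_1H_2(H_1+H_2+H_3)$. Independence gives $\E(H_1H_2)^2=I^2$, and subadditivity gives $\E H_3^2\le4I$. Hence $\E\Xi\le4I^{3/2}$ by the Cauchy--Schwarz inequality.

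Since $\nabla_z\nabla_{-z}=-(\nabla_z+\nabla_{-z})$ and $f$ is symmetric, we have $\E\nabla_\eps=-\frac12\E\nabla_\eps\nabla_{-\eps}$. Using the independence of $\eps_1'$ and $\eps_2'$, we find
\[
\E\,\square g=\E\big[(\nabla_Z-\tfrac12\nabla_{-\eps_1'})\nabla_{\eps_1'}\nabla_{\eps_2'}g\big].
\]
Placing one difference on each factor of $g$ gives $\|\E\,\square g\|_1\le8\,\E\Xi$.

For the second term of $\cR g$, condition on $(z_1,z_2,z_3)=(\eps_1',\eps_2',Z)$. Let $S_i=\nabla_{z_i}u(x_i)/u(x_i)$, where $x_1,x_2,x_3$ are independent with density $u$, and let $\E'$ denote expectation over the $x_i$. Since $\square g=\nabla_{z_1}u*\nabla_{z_2}u*u(\cdot+z_3)$, Jensen's inequality gives
\[
\int g\,\Phi(\square g/g)\le\E'\Phi\{S_1S_2(1+S_3)\}.
\]
The function $m(s)=\min(s^2,|s|)$ satisfies
\[
\Phi\le m,\qquad m(s+t)\le2m(s)+2m(t),\qquad m(st)\le m(s)|t|+|s|m(t),
\]
and $m(s)\le6(\sqrt{1+s}-1)^2$ for $s\ge-1$. In particular $\E'm(S_i)\le6H_i^2$, while $\E'|S_i|\le2H_i$. It follows that
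\[
\int g\,\Phi(\square g/g)\le2\,\E'\{m(S_1)|S_2|+|S_1|m(S_2)+|S_1S_2S_3|\}\le24\,\Xi .
\]
Finally, $\Xi$ is bounded, so $\E(W\Xi)\le C\|W\|_6(\E\Xi)^{5/6}\le CI^{5/4}$. As $I\le2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
For $a\ge1$ and $j\ge0$, we have $I(q_a*f^{*j})\le C(1+j)^{-5/6}$.
\end{lemma}

\begin{proof}
We first show that $I(u)\le C\,\E H_u(D)^2$ for every $u$. The density $k$ dominates the continuous function $(f\wedge1)*(f\wedge1)$, so it is bounded below on a ball about the origin. Averaging $H_u(z)\le H_u(w)+H_u(z-w)$ over small $w$ gives $H_u(z)^2\le C\,\E H_u(D)^2$ for small $z$. By subadditivity, the same holds on any fixed bounded set, with a larger constant. Choose $r$ with $\Prob(\|\eps_2\|\le r)\ge1/2$. Using $H_u(\eps_1)\le H_u(D)+H_u(\eps_2)$ on this event, we get
\[
\tfrac12I(u)\le2\,\E H_u(D)^2+2\sup_{\|z\|\le r}H_u(z)^2\le C\,\E H_u(D)^2 .
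\]

By data processing it suffices to treat $a=1$. Let $u_j=q_1*f^{*j}$, and let $\mathsf h_j=-\int u_j\log u_j$. These entropies are bounded below because $u_j\le q_1(0)$. For $j\ge1$ and independent errors $\eps_1,\dots,\eps_j$,
\[
\mathsf h_j\le-\int u_j\log q_1\le C+(d+1)\Big\{\log j+\E\max_{i\le j}\log(1+\|\eps_i\|)\Big\}\le Cj^{1/6}
\]
by \eqref{A}. Since the KL divergence dominates the squared Hellinger distance,
\[
\mathsf h_{j+1}-\mathsf h_j=\E\,\KL\{u_j(\cdot-\eps)\|u_{j+1}\}
\ge\E\big\|\sqrt{u_j(\cdot-\eps)}-\sqrt{u_{j+1}}\big\|_2^2\ge\tfrac14\E H_{u_j}(D)^2\ge c\,I(u_j).
\]
The sequence $I(u_j)$ is nonincreasing. Summing gives $(j+1)I(u_j)\le C(j+1)^{1/6}$.
\end{proof}

\subsection{Construction of the kernel}

Define
\[
\omega_a=\sum_{j\ge0}\cR(q_{3a}*f^{*j}).
\]
By \eqref{eq:sublinear} and Lemma~\ref{lem:energy}, the $j$th term has $L^1$ norm at most $C\,I(q_a*f^{*\lfloor j/3\rfloor})^{5/4}$. By Lemma~\ref{lem:entropy}, this is at most $C(1+j)^{-25/24}$, uniformly in $a\ge1$. It is also at most $C\,I(q_a)^{5/4}$, which tends to zero as $a\to\infty$. Dominated convergence gives $\|\omega_a\|_1\to0$.

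Put $K=6\cdot4^dC_1$, and fix $a\ge a_0$ with $K\|\omega_a\|_1<1$. Define
\begin{equation}\label{eq:psi}
\sigma=(1-K\|\omega_a\|_1)\sum_{n\ge0}(K\omega_a)^{*n},\qquad \psi=q_{4a}*\sigma .
\end{equation}
Then $\sigma$ is a probability measure with $K\omega_a*\sigma\le\sigma$, and $\psi$ is an $a$-flat probability density.

Let $h$ and $\pi=\psi*h$ be as in the theorem. Since $\pi$ is finite, $h$ is locally finite, and $\lambda=h-f*h$ is a positive measure with $\pi-M^\pi=\psi*\lambda$. The functions $f^{*n}*\pi$ decrease to a limit $\pi_\infty$, which is flat or zero and satisfies $f*\pi_\infty=\pi_\infty$. We use the theorem of \citet{Deny60}: if the support of a probability measure $f$ generates $\R^d$ as a closed group, then every nonnegative continuous solution of $f*u=u$ is a mixture of the exponentials $e^{\xi\cdot x}$ that solve this equation. For a symmetric density, $\E e^{\xi\cdot\eps}>1$ whenever $\xi\neq0$. Hence $\pi_\infty$ is constant, and
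\[
\pi=\pi_\infty+\sum_{j\ge0}(q_{3a}*f^{*j})*(q_a*\sigma*\lambda).
\]

If $\lambda=0$, then $\pi$ is constant and \eqref{eq:main} is trivial. Otherwise $\pi$ and $\pi-M^\pi$ are both positive and $a$-flat, and \eqref{eq:sublinear} gives
\[
\cR\pi\le\omega_a*q_a*\sigma*\lambda\le\frac1K\,q_a*\sigma*\lambda\le\frac{4^d}K\,\psi*\lambda=\frac{\pi-M^\pi}{6C_1}.
\]
Lemma~\ref{lem:key} now yields $\pi\Delta^\pi\ge(\pi-M^\pi)/6>0$. \qed

\section{Proof of Theorem \ref{thm:adm}}

Define the flux of a positive function $g$ by
\[
F(g)=\sup_{t>0}\iint_{g(y)\le t<g(x)}f(x-y)\{g(x)-g(y)\}\,dx\,dy .
\]

\begin{lemma}\label{lem:blyth}
Assume \eqref{A} and $\E\|\eps\|^\delta<\infty$ for some $\delta\in(0,1]$. Let $g$ be bounded and $1$-flat, with $F(g)<\infty$ and $g\in L^p$ for some $1\le p<\infty$. Let $\rho>0$ be a locally integrable prior density such that $\rho/g$ is bounded outside a compact set. If $\hat p^\rho$ has finite risk, it is admissible.
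\end{lemma}

\begin{proof}
Rescale $g$ so that $s=-\log g\ge1$. Put $\ell=\log s$ and $\Lambda(w)=e^{w^2}$. For $0<\tau\le1$, define
\[
v_\tau=\exp\{-\Lambda(\tau\ell)\}.
\]
Then $v_\tau\le\min(1,C_\tau g^p)$, so $v_\tau\rho$ is integrable. Also $v_\tau\to e^{-1}$ pointwise as $\tau\to0$. We show that $\mathcal D_\rho(v_\tau)\to0$.

By symmetry of $f$,
\begin{equation}\label{eq:sym}
\mathcal D_g(v_\tau)\le\iint_{s(x)<s(y)}f(x-y)g(x)\{v_\tau(x)-v_\tau(y)\}\log\frac{v_\tau(x)}{v_\tau(y)}\,dx\,dy .
\end{equation}
Let $L=4p(d+1)/\delta$, and consider first the pairs with $s(y)\le Ls(x)$. For $t=s(y)-s(x)$ we have $t\le(1+t)(1-e^{-t})$ and $1+t\le Ls(x)$. Therefore
\[
g(x)\{\ell(y)-\ell(x)\}\le g(x)\,t/s(x)\le L\{g(x)-g(y)\}.
\]
Write $v_\tau(x)-v_\tau(y)=\int_{\tau\ell(x)}^{\tau\ell(y)}e^{-\Lambda(w)}\Lambda'(w)\,dw$. For each $w$ in this range,
\[
\log\{v_\tau(x)/v_\tau(y)\}\le\tau\Lambda'(w+\log L)\{\ell(y)-\ell(x)\}.
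\]
For fixed $w$, the pairs with $\tau\ell(x)<w\le\tau\ell(y)$ all cross the same level of $g$. Hence these pairs contribute to \eqref{eq:sym} at most
\[
\tau LF(g)\int_0^\infty e^{-\Lambda(w)}\Lambda'(w)\Lambda'(w+\log L)\,dw=O(\tau).
\]

Now let $s(y)>Ls(x)$, and put $z=y-x$. Flatness gives
\[
Ls(x)<s(y)\le2\{s(y)-s(x)\}\le2(d+1)\log(1+\|z\|).
\]
It follows that $g(x)\le g(x)^pe^{ps(x)}\le g(x)^p(1+\|z\|)^{\delta/2}$. Since $\exp(\log^2s)$ grows more slowly than any exponential in $s$, we also have $\Lambda\{\ell(y)\}\le C(1+\|z\|)^{\delta/2}$. On these pairs, the integrand in \eqref{eq:sym} is thus bounded by the integrable function $Cg(x)^pf(z)(1+\|z\|)^\delta$. It tends to zero pointwise, so $\mathcal D_g(v_\tau)\to0$.

The part of $\mathcal D_\rho(v_\tau)$ in which $\theta$ ranges over a compact set also tends to zero by dominated convergence, because $\mathsf d\{v_\tau(\theta),v_\tau(x)\}\le1+\Lambda\{\ell(x)\}\le C(1+\|x\|)^\delta$. The rest is at most $C\mathcal D_g(v_\tau)$. Hence $\mathcal D_\rho(v_\tau)\to0$.

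We conclude by the method of \citet{Blyth51}. Suppose that the risk of $\hat p$ is nowhere larger than that of $\hat p^\rho$. Put $T=\hat p(Y|X)/\hat p^\rho(Y|X)$ and $\zeta=\log\{(1+T)/(2\sqrt T)\}\ge0$. Since $\E_\theta\log T\ge0$, we have $\E_\theta\zeta\le\E_\theta\log\{(1+T)/2\}$. Lemma~\ref{lem:regret}, applied to $(\hat p+\hat p^\rho)/2$, gives
\[
\int(\E_\theta\zeta)\,v_\tau(\theta)\rho(\theta)\,d\theta\le\mathcal D_\rho(v_\tau)\longrightarrow0 .
\]
By Fatou's lemma, $\E_\theta\zeta=0$ for almost every $\theta$. Thus $\hat p=\hat p^\rho$ almost everywhere on $\{(x,y):k(x-y)>0\}$. For every $\theta$, the law of $(X,Y)$ is absolutely continuous and concentrated on this set. The two risk functions therefore coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
We have $|\hat\psi(\xi)|\le e^{-4a\|\xi\|}$, and $|\varphi|$ is bounded away from $1$ outside every neighbourhood of the origin. By \eqref{B}, the function $|\hat\psi|/(1-|\varphi|)$ lies in $L^1\cap L^{1+\delta}$. Hence $\pi$ is the inverse Fourier transform of $\hat\psi\hat\lambda/(1-\varphi)$. It is bounded, and it belongs to $L^{1+1/\delta}$ by the Hausdorff--Young inequality. In particular $\pi$ is not constant, so Theorem~\ref{thm:dom} gives minimaxity and strict improvement.

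For $t>0$, the set $E=\{\pi>t\}$ has finite measure. The integral of $f(x-y)\{\pi(x)-\pi(y)\}$ over $E\times E$ vanishes by antisymmetry. Therefore
\[
\int_E\int_{E^c}f(x-y)\{\pi(x)-\pi(y)\}\,dy\,dx=\int_E(\pi-M^\pi)=\int_E\psi*\lambda\le\lambda(\R^d).
\]
Thus $F(\pi)<\infty$, and Lemma~\ref{lem:blyth} applies with $\rho=g=\pi$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Let $a\ge1$, $r(x)=(a^2+\|x\|^2)^{1/2}$ and $g=\pi_a=r^{\alpha-d}$. The function $r$ is $1$-Lipschitz and $g$ is $a$-flat. On the ball of radius $r(x)/2$ about $x$, the function $g$ is comparable to $g(x)$, and its second derivatives are bounded by $Cg(x)r(x)^{-2}$. Also $\Prob(\|\eps\|>t)\asymp t^{-\alpha}$ for large $t$. Below, constants do not depend on $a$ or $\theta$, and $o(\cdot)$ refers to $a\to\infty$, uniformly in the space variable. Write $r_0=r(\theta)\ge a$. We estimate the three terms of \eqref{eq:three} in turn.

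\emph{The first term.} Let $\nu(z)=c\|z\|^{-d-\alpha}$, with $c$ chosen so that $f/\nu\to1$ at infinity. Put $J(x,z)=g(x+z)+g(x-z)-2g(x)$. The fractional Laplacian of order $\alpha$ maps $r^{\alpha-d}$ to a positive multiple of $a^\alpha r^{-d-\alpha}$; this is the classical equation for the extremals of the Hardy--Littlewood--Sobolev inequality \citep{Lieb83}. Hence $\int J(x,z)\nu(z)\,dz\le0$. Moreover,
\[
\int|J(x,z)|\nu(z)\,dz\le Cg(x)r(x)^{-\alpha}.
\]
For $\|z\|\le r(x)/2$ this follows from Taylor's formula. For larger $z$, use $g(w)\le g(x)$ when $\|w\|>r(x)$, together with $\int_{\|w\|\le r(x)}g\le Cr(x)^\alpha$.

Given $\tau>0$, we have $|f-\nu|\le\tau\nu$ outside a fixed ball. For large $a$, the integral of $|J|(f+\nu)$ over that ball is at most $C_\tau g(x)r(x)^{-2}$. Since $\alpha<2$, it follows that
\[
M^g(x)-g(x)=\tfrac12\int J(x,z)f(z)\,dz\le o(1)\,g(x)r(x)^{-\alpha}.
\]
Also $\E\,r(X)^{-\alpha}\le(r_0/2)^{-\alpha}+\Prob(\|\eps\|>r_0/2)\le Cr_0^{-\alpha}$. The first term is therefore at least $-o(r_0^{-\alpha})$.

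\emph{The second term.} If $\|\eps_1\|>4r_0$ and $\|\eps_2\|\le r_0$, then $r(X)\ge3r_0$ and $r(Y)\le2r_0$. Hence $\Gamma\ge cr_0^{-\alpha}$ for large $a$.

\emph{The third term.} Let $E$ be the event that $\eps_1,\eps_2,\eps_1',\eps_2'$ all have norm at most $r_0/8$. On $E$, the parallelogram lies within distance $r_0/4$ of $\theta$. Thus $1+B/A\ge c$ and $|B/A|\le C\|\eps_1'\|\|\eps_2'\|/r_0^2$. The contribution of $E$ is at least $-C\{\E\min(1,\|\eps\|/r_0)\}^2$. This is $o(r_0^{-\alpha})$, because $\eps$ has a moment of some order between $\alpha/2$ and $\min(\alpha,1)$.

Outside $E$ we use \eqref{eq:crude}. By independence of $\eps_1'$ and $\eps_2'$, the part on which $\max_i\|\eps_i'\|>r_0/32$ costs at most
\[
C\,\Prob(\|\eps\|>r_0/32)\,\E\log(1+\|\eps\|/a)=o(r_0^{-\alpha}).
\]
On the rest of the complement of $E$ we have $\|D\|\le r_0/16$, so both $\|\eps_1\|$ and $\|\eps_2\|$ exceed $r_0/16$. This has probability $O(r_0^{-2\alpha})$, and costs $O(r_0^{-4\alpha/3})$ by H\"older's inequality.

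Adding the three estimates gives $\Delta^g(\theta)\ge\{c-o(1)\}r_0^{-\alpha}$. For large $a$, this is positive at every $\theta$.

For admissibility we bound the flux. A nonempty set $\{g>t\}$ is a ball about the origin, of radius $R$ say. Fix $z=y-x$. If $\|z\|\le R/2$, the points $x$ in the ball with $x+z$ outside it have volume at most $CR^{d-1}\|z\|$, and for them $g(x)-g(x+z)\le C\|z\|R^{\alpha-d-1}$. If $\|z\|>R/2$, the integral over $x$ is at most $\int_{\|x\|<R}g\le CR^\alpha$. Hence, for every $a\ge1$,
\[
F(g)\le C\sup_{R>0}R^\alpha\,\E\min(1,\|\eps\|^2/R^2)<\infty .
\]
Since $g\in L^p$ for $p>d/(d-\alpha)$, Lemma~\ref{lem:blyth} completes the proof. \qed

\section{Proof of Theorem \ref{thm:cauchy}}

Put $b=(d-1)/2$. A stereographic projection will reduce \eqref{eq:pointwise} to the following inequality.

\begin{lemma}\label{lem:moments}
Let $d\ge2$ and $0\le\gamma<1$. Let $T$ have density proportional to $(1-t^2)^{d/2-1}(1-\gamma t^2)^{-b-1}$ on $(-1,1)$. Then
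\[
\E(1+sT)^{-b}\ge(1-\gamma s^2)^{-b/2}\qquad\text{for }|s|\le1 .
\]
\end{lemma}

\begin{proof}
The case $\gamma=0$ is Jensen's inequality, so let $\gamma>0$. Put $m_j=\E T^{2j}$. In terms of rising factorials, the two sides are
\[
\sum_{j\ge0}\frac{(b/2)_j}{j!}\,\frac{((b+1)/2)_j}{(1/2)_j}\,m_js^{2j}
\qquad\text{and}\qquad\sum_{j\ge0}\frac{(b/2)_j}{j!}\gamma^js^{2j}.
\]
It suffices to show, for every $j\ge0$ and with $\kappa=j+1/2$, that
\begin{equation}\label{eq:mratio}
\beta_j:=\frac{m_{j+1}}{m_j}\ge\frac{\gamma\kappa}{\kappa+b/2}.
\end{equation}
The support of $T^2$ reaches $1$, so $\beta_j\to1$ and \eqref{eq:mratio} holds for large $j$. We use downward induction.

Write $\bar\gamma=1-\gamma$. Integrating the derivative of $w^\kappa(1-w)^{d/2}(1-\gamma w)^{-b}$ over $(0,1)$ gives
\[
\kappa/\beta_j=\kappa(1+\gamma)+\tfrac12+b\bar\gamma-\gamma(\kappa+\tfrac12)\beta_{j+1}.
\]
Substituting \eqref{eq:mratio} for $j+1$, we obtain $\gamma\kappa/\beta_j\le\kappa+b/2-Q$, where
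\[
Q=\kappa\bar\gamma^2(1+\gamma)+\frac{b(b+1)\gamma^3}{4\kappa+4+2b}
+\frac{\bar\gamma}2\big\{b(1-\gamma+\gamma^2)-\gamma(1+\gamma)\big\}.
\]
The induction step holds if $Q\ge0$. Note that $Q$ is increasing in $b$.

If $j\ge1$, it is enough to consider $b=1/2$. Since $\kappa\ge3/2$ and $1+\gamma\ge2\gamma$, the first two terms of $Q$ sum to at least
\[
2\gamma^2\bar\gamma\sqrt{\frac{6\kappa}{16\kappa+20}}\ge\frac3{\sqrt{11}}\gamma^2\bar\gamma .
\]
The last term is $-\bar\gamma(\gamma^2+3\gamma-1)/4$. This is at least $-\frac{13}{16}\gamma^2\bar\gamma$, because $3\gamma-1\le9\gamma^2/4$. As $3/\sqrt{11}>13/16$, we have $Q\ge0$.

If $j=0$ and $d\ge3$, it is enough to consider $b=1$. Then
\[
Q=\bar\gamma^2-\gamma^2\bar\gamma/2+\gamma^3/4\ge(\bar\gamma-\gamma^2/2)^2\ge0 .
\]

It remains to treat $j=0$ and $d=2$, where \eqref{eq:mratio} reads $m_1\ge2\gamma/3$. With $\gamma=\sin^2\vartheta$ and $0<\vartheta<\pi/2$, direct integration gives $m_1=(1-\vartheta\cot\vartheta)/\gamma$. We must therefore show that
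\[
P(\vartheta)=\big(1-\tfrac23\sin^4\vartheta\big)\tan\vartheta-\vartheta\ge0 .
\]
Now $P(0)=0$ and $P'(\vartheta)=\frac13(1-2\gamma)(3-4\gamma)\tan^2\vartheta$. The only interior local minimum is at $\vartheta=\pi/3$, where $P=5\sqrt3/8-\pi/3>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
The prior $\pi_a$ is a multiple of $\int_a^\infty q_t\,dt$, with a constant that does not depend on $a$. Hence $M^\pi=\pi_{a+1}$. By \eqref{eq:ratio}, inequality \eqref{eq:pointwise} is equivalent to $\bar\pi(x,y)>\{M^\pi(x)M^\pi(y)\}^{1/2}$.

Write $x=m+re$ and $y=m-re$, with $r\ge0$ and $e$ a unit vector. Put $\ell=(1+r^2)^{1/2}$ and $\gamma=r^2/\ell^2$. Write the variable of integration in $\bar\pi$ as $m+z$, and map $z$ to the unit sphere of $\R^{d+1}$ by
\[
\omega=(\omega',\omega_0)=\frac{(2\ell z,\ \|z\|^2-\ell^2)}{\ell^2+\|z\|^2}.
\]
Let $T=e\cdot\omega'$ and $U=1-\omega_0=2\ell^2/(\ell^2+\|z\|^2)$. Then $dz\propto(\ell^2+\|z\|^2)^d\,d\omega$, and
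\[
(1+\|z-re\|^2)(1+\|z+re\|^2)=(\ell^2+\|z\|^2)^2(1-\gamma T^2).
\]
The posterior in \eqref{eq:ratio} is therefore proportional to $U\,d\mu$, where $\mu$ is the probability measure proportional to $(1-\gamma T^2)^{-b-1}d\omega$.

Under $\mu$, the variable $T$ has the law in Lemma~\ref{lem:moments}. Given $T$, the components of $\omega$ orthogonal to $(e,0)$ have mean zero. In particular $\E_\mu(U\mid T)=1$, so the posterior is exactly $U\,d\mu$. Let $V=a^2+\|m+z\|^2$. Since $Uz=\ell\omega'$ and $U\|z\|^2=\ell^2(1+\omega_0)$,
\[
\E_\mu(UV\mid T)=N(1+sT),\qquad N=a^2+\|m\|^2+\ell^2,\qquad s=\frac{2\ell\,m\cdot e}N\in[-1,1].
\]
Conditional Jensen's inequality and Lemma~\ref{lem:moments} give
\[
\bar\pi(x,y)=\E_\mu(UV^{-b})>N^{-b}\,\E(1+sT)^{-b}\ge\{N^2(1-\gamma s^2)\}^{-b/2}.
\]
The first inequality is strict: for $t\neq0$, the set $\{z:T=t\}$ is a sphere centred at $\ell e/t$, and $V$ is constant on at most one of these spheres. Finally,
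\[
N^2(1-\gamma s^2)=(a^2+1+\|x\|^2)(a^2+1+\|y\|^2),
\]
and $a^2+1\le(a+1)^2$. This proves \eqref{eq:pointwise}.

If $X$ and $Y$ have the same law and a finite logarithmic moment, then $\E\log M^\pi(X)=\E\log M^\pi(Y)$ is finite. Taking logarithms and expectations in \eqref{eq:pointwise} gives the second assertion, and in particular domination in the Cauchy model. Admissibility follows from Lemma~\ref{lem:blyth} with $\rho=\pi_a$ and $g=\pi_1$, whose flux was bounded in Appendix~\ref{app:stable}.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}

For (i) and (ii), let $\psi$ be a probability measure, equal to the unit mass at the origin in (i). Put $h=\psi*h_0$ and $\Psi=-\log|\varphi|^2$. The function $h$ is bounded, since it is the inverse Fourier transform of the integrable function $\hat\psi(\xi)e^{-\|\xi\|^2/2}/\Psi(\xi)$. Formula \eqref{eq:ratio} does not use symmetry, and it gives
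\[
\Delta^{1+\tau h}(\theta)=\tau w(\theta)+O(\tau^2),\qquad w(\theta)=\E h(\theta+Z)-\E h(\theta+D).
\]
It suffices to show that $w$ takes a negative value. Now $w$ is the inverse Fourier transform of
\begin{equation}\label{eq:what}
\hat\psi(\xi)\,e^{-\|\xi\|^2/2}\,\frac{\E|\E(e^{i\xi\cdot\eps_1}\mid D)|^2-|\varphi(\xi)|^2}{\Psi(\xi)},
\end{equation}
which is bounded and integrable. Suppose that $w\ge0$. Integrating $w$ against $e^{-t\|\theta\|^2}$ and letting $t\to0$ shows that $w$ is integrable. Then \eqref{eq:what} agrees, for $\xi\ne0$, with the Fourier transform of a finite positive measure. We show that this is impossible in both cases.

\emph{Part (i).} Let $S=\eps_1+\eps_2$, which is symmetric given $D$. The numerator in \eqref{eq:what} equals
\[
\frac{1-\varphi^2}2-\E\Var\{\cos(\xi\cdot S/2)\mid D\}=\frac{1-e^{-\Psi}}2-\frac{Q(\xi)}{64}+O(\|\xi\|^6),
\]
where
\[
Q(\xi)=\E\Var\{(\xi\cdot S)^2\mid D\}=32\|\xi\|^4+(v-32)\xi_1^4,\qquad v=\E\Var(S_1^2\mid D_1).
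\]
Here $S_1,D_1$ are the first coordinates of $S,D$. Their joint density is $\frac18e^{-\max(|S_1|,|D_1|)}$. Hence $u=1+|D_1|$ has density $ue^{1-u}/2$ on $[1,\infty)$, and $\E(S_1^2\mid D_1)=(u^3+3u+2)/(3u)$. Since $\E S_1^4=72$,
\[
v=72-\frac1{18}\int_1^\infty\frac{(u^3+3u+2)^2}u\,e^{1-u}\,du\ge72-\frac{476}{18}>32 .
\]
As $\Psi=2\|\xi\|^2+O(\|\xi\|^4)$, the function \eqref{eq:what} has the form
\[
\tfrac12-C\|\xi\|^2-c\,\xi_1^4/\|\xi\|^2+O(\|\xi\|^4),\qquad c>0 .
\]
A finite positive measure with this transform has finite second moments. Its transform is then twice differentiable at the origin. This is a contradiction, because $\xi_1^4/\|\xi\|^2$ is not a quadratic form.

\emph{Part (ii).} Here $\Psi\sim\|\xi\|^2$ at the origin. Along the $i$th axis, \eqref{eq:what} tends to the variance of the $i$th coordinate of $\E(\eps_1\mid D)$. For a normal coordinate this conditional mean is $D_i/2$, with variance $1/2$. For the exponential coordinate it is $\max(D_1,0)+1/2$, with variance $3/4$. Thus \eqref{eq:what} has no continuous extension to the origin.

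\emph{Part (iii).} Let $\pi$ be a probability measure and $\mathbb B$ the unit ball. Restricting the integral defining $\hat p^\pi$ to a bounded set of positive prior mass shows that
\[
\hat p^\pi(\mathbb B|x)\ge c(1+\|x\|)^{-d-\alpha}/M^\pi(x).
\]
In the rest of the proof, $\theta$ is random with density $q_R$, and $R\to\infty$. On $E_R=\{R\le\|x\|\le2R\}$, the density of $X$ is at least $cR^{-d}$. Put $m_R=\int_{E_R}M^\pi$, which tends to zero. By the Cauchy--Schwarz inequality,
\[
\E\,\hat p^\pi(\mathbb B|X)\ge cR^{-2d-\alpha}\int_{E_R}\frac{dx}{M^\pi(x)}\ge\frac{cR^{-\alpha}}{m_R}.
\]

Define a predictive density by
\[
\tilde p(y|x)=\frac{\hat p^\pi(y|x)\mathbf 1\{y\notin\mathbb B\}+\pU(y|x)\mathbf 1\{y\in\mathbb B\}}{n(x)},
\qquad n(x)=1-\hat p^\pi(\mathbb B|x)+\pU(\mathbb B|x).
\]
With all predictive densities evaluated at $(Y|X)$,
\begin{equation}\label{eq:proper}
\int\Delta^\pi q_R=\E\log\frac{\tilde p}{\pU}+\E\log n(X)+\E\Big[\mathbf 1\{Y\in\mathbb B\}\log\frac{\hat p^\pi}{\pU}\Big].
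\end{equation}
Since $q_R$ is even and flat, and the second derivatives of $\log q_R$ are $O(R^{-2})$,
\[
\KL\{q_R\|q_R(\cdot+z)\}\le C\min\{\|z\|^2/R^2,\ \log(1+\|z\|/R)\}.
\]
By Lemma~\ref{lem:regret} and the equality in \eqref{eq:qR}, the first term of \eqref{eq:proper} is at most $CR^{-\alpha}$. Since $q_R\le CR^{-d}$, we have $\E\,\pU(\mathbb B|X)\le CR^{-d}$, so the second term is at most $CR^{-d}-cR^{-\alpha}/m_R$. Finally, $\hat p^\pi\le\sup f$ and $k(z)\ge c(1+\|z\|)^{-d-\alpha}$. Conditioning on the errors bounds the third term by $CR^{-d}\,\E\{1+\log(1+\|D\|)\}$.

As $\alpha<d$ and $m_R\to0$, the sum is negative for large $R$. Hence $\Delta^\pi(\theta)<0$ for some $\theta$, and $\pi$ is not minimax. \qed

\end{document}
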